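# Minimax Estimation of the Noise Level under the Poisson-Gauss Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for sparse Poisson inverse problems with additive Gaussian noise depend on the variance $\sigma^2$ of the Gaussian part. We determine, up to constants, the minimax rate for estimating $\sigma^2$ from $n$ measurements with a Bernoulli$(q)$ design, $q$ fixed, and attain it in polynomial time. We assume that $n^{2+\varepsilon}\le p\le \exp(n^{1-\varepsilon})$, that $\sigma^2$ is at most the flux bound $\mu\ge1$, that the sparsity bound satisfies $s\ge C\log n$, and that $\mu=O(n/\log p)$ or $s\le cn/\log p$. The rate depends on which cumulants of the Bernoulli law vanish. Without sparsity, and for $n^{2+\varepsilon}\le p\le e^{\sqrt n}$, the ratio $\sigma^2/\mu\in[0,1]$ can be estimated consistently exactly when $\mu\ll n/\log p$ if $q\ne1/2$, and exactly when $\mu\ll n/\log^{3/4}p$ if $q=1/2$.

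## 1 Introduction

Confidence intervals in high-dimensional regression usually require an estimate of the noise level. In the sparse linear model $y_i=\langle a_i,x^*\rangle+\sigma g_i$, a standard choice is the scaled LASSO (Sun and Zhang, 2012). For a standard Gaussian design with $s\le p^{1/2-\varepsilon}$ and $s\log p\le cn$, its relative error $n^{-1/2}+s\log p/n$ is optimal (Verzelen and Gassiat, 2018). The obstruction is that small coefficients at unknown positions act like additional Gaussian noise.

Photon-limited imaging leads instead to the Poisson-Gauss model
$$y_i=\mathcal P(\langle a_i,x^*\rangle)+\sigma g_i,\qquad i=1,\dots,n. \tag{1}$$
The $a_i\in\{0,1\}^p$ are the rows of an observed matrix $A$ with i.i.d. Bernoulli$(q)$ entries, where $q\in(0,1)$ is a known constant. Given $A$, the Poisson counts and the standard Gaussians $g_i$ are independent. The signal $x^*$ is non-negative, and $\|x^*\|_1$ is called its *flux*.

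Building on Hunt et al. (2018), Abdalla and Kur (2024) proposed a debiased LASSO for (1) when $\|x^*\|_1\lesssim n/\log p$ and $n\gg s\log^2p$. Its limiting variance involves $\nu=\sigma^2/\|x^*\|_1$, and they consider two ways to handle an unknown $\sigma$. The first inserts $N$ all-ones *calibration rows* into the design, which give $\sigma^2+\|x^*\|_1$ with relative error $O(\sqrt{\log n/N})$. The second keeps the Bernoulli design and uses the scaled LASSO. Our goal is to find the best possible accuracy for both designs. (Neither design includes all-zero rows, which would reveal $\sigma$ directly.)

Two identities separate (1) from the linear model. First, counts are integers, so for every signal
$$\mathbb E\cos(2\pi y_i)=e^{-2\pi^2\sigma^2}. \tag{2}$$
For the second, define $\kappa_m$ and $\ell_m$ by
$$\log(1-q+qe^w)=\sum_{m\ge1}\kappa_m\frac{w^m}{m!},\qquad \frac12\log^2(1+z)=\sum_{m\ge0}\ell_mz^m.$$
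The $\kappa_m$ are the Bernoulli cumulants:
$$\kappa_1=q,\quad\kappa_2=q(1-q),\quad\kappa_3=\kappa_2(1-2q),\quad\kappa_4=\kappa_2(1-6\kappa_2).$$
Also $\ell_0=\ell_1=0$, and $\ell_m=\frac{(-1)^m}{m}\sum_{j=1}^{m-1}\frac1j\ne0$ for $m\ge2$. The Poisson and Gaussian generating functions give
$$\log\mathbb E(1+z)^{y_i}=\sum_{m\ge1}\Big(\frac{\kappa_m}{m!}\|x^*\|_m^m+\ell_m\sigma^2\Big)z^m. \tag{3}$$
Each coefficient of order $m\ge2$ therefore carries information about $\sigma^2$, and the signal disappears from it when $\kappa_m=0$.

Both ideas have precedents. Cumulants are used to calibrate Poisson-Gauss noise from paired images (Bähler et al., 2022), and integer peaks are used to measure small read-out noise (Starkey and Fossum, 2016). In Gaussian convolution and sequence models, the noise level has been estimated through characteristic functions (Butucea and Matias, 2005; Comminges et al., 2021) and high-order cumulants (Kotekal, 2024). We know of no earlier minimax lower bound for $\sigma^2$ in (1). We show that, once the large entries of $x^*$ are removed, (2) and (3) exhaust the available information up to constants.

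For $1\le\tau^2\le\mu$, let
$$\Theta(s,\mu,\tau)=\{(x^*,\sigma):x^*\ge0,\ \|x^*\|_0\le s,\ \|x^*\|_1\le\mu,\ 0\le\sigma\le\tau\}.$$
Set
$$b=\sqrt{\frac{\mu\log p}{n}},\qquad k=\min\Big\{s,\frac\mu b\Big\}.$$
Here $b$ is the order of the smallest detectable entry, and $k$ is the number of entries of that size that the class allows. With $N$ calibration rows, define
$$r_{\rm lat}=\log\Big(1+\frac{e^{2\pi^2\tau^2}}{\sqrt n}\Big),\qquad r_m=\frac{\mu^{m/2}}{\sqrt n}+|\kappa_m|\,kb^m,$$
$$r=\min\Big\{r_{\rm lat},\ \frac{\mu}{\sqrt N},\ \inf_{m\ge2}r_m\Big\}, \tag{4}$$
where $\mu/\sqrt0=\infty$.

**Theorem 1 (Main Result).** *Fix $q,\varepsilon,\alpha\in(0,1)$. There are positive constants $c,C,c_0,C_0$, depending only on these, such that the following holds for all large $n$. Assume that $n^{2+\varepsilon}\le p\le\exp(n^{1-\varepsilon})$, $1\le\tau^2\le\mu$, $C_0\log n\le s\le p$, and*
$$\mu\log p\le n/\varepsilon\qquad\text{or}\qquad s\log p\le c_0n. \tag{5}$$
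*Suppose that we observe (1) together with $0\le N\le n$ calibration rows.*

1. *There is an interval $\widehat I$, computable in polynomial time without knowledge of $s$, such that throughout $\Theta(s,\mu,\tau)$,*
$$\mathbb P\big(\sigma^2\in\widehat I\ \text{ and }\ |\widehat I|\le Cr\big)\ge1-\alpha.$$
2. *For every estimator $\widehat\sigma^2$ there is $(x^*,\sigma)\in\Theta(s,\mu,\tau)$, with $\|x^*\|_1=\mu$ and $\sigma^2\ge\tau^2/2$, for which*
$$\mathbb P\big(|\widehat\sigma^2-\sigma^2|\ge cr\big)\ge1/3.$$

The first alternative in (5) is the flux assumption of Abdalla and Kur. Under it, $\widehat I$ is valid without sparsity and its length adapts to $s$. When the flux is known to equal $\mu$, the minimax rate for $\nu$ is $r/\mu$. We record three consequences for $N=0$, under the assumptions of the theorem.

*The sparse regime.* If $n\ge s\log^2p$, then $kb^3\le\mu^{3/2}/\sqrt n$, and (4) reduces to
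$$r\asymp\min\Big\{r_{\rm lat},\ \frac{\mu}{\sqrt n}+\frac{\mu s\log p}{n},\ \frac{\mu^{3/2}}{\sqrt n}\Big\}.$$
The middle term is the rate of the linear model at noise variance $\mu$. Each of the other two can be polynomially smaller.

*The scaled LASSO.* Section 3.2 of Abdalla and Kur (2024) states the bound $|\widehat\sigma/\sigma-1|\lesssim\sqrt{\|x^*\|_1s\log p/n}$ for the unmodified design. No estimator satisfies it in that generality. For $p=n^3$, $s=\lceil C_0\log n\rceil$, $\mu=n^{3/4}$ and $\tau^2=\log n$, the stated bound tends to zero, whereas $r\asymp\tau^2$.

*Dependence on $q$.* Take $\log p\asymp n^{2/3}$, $\mu=\tau^2=n^{1/3}$ and $s=p$. Then $b\asymp1$ and $k\asymp\mu$, so
$$\frac r\mu\asymp\begin{cases}n^{-1/3},&q=1/2,\\ n^{-1/6},&q=(3\pm\sqrt3)/6,\\ 1,&\text{every other fixed }q.\end{cases}$$
Thus the constant $q$ affects the exponent of the minimax rate.

Our second result locates the flux at which consistent estimation stops being possible. For $q=1/2$, it lies beyond (5).

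**Theorem 2.** *Fix $q\in(0,1)$ and $\varepsilon>0$. Let $n\to\infty$ with $n^{2+\varepsilon}\le p\le e^{\sqrt n}$ and no calibration rows. Consider all $x^*\ge0$ of known flux $\mu=\mu_n\ge1$, and all $\nu=\sigma^2/\mu\in[0,1]$. A uniformly consistent estimator of $\nu$ exists if and only if*
$$\mu=o\Big(\frac n{\log p}\Big)\ \text{ when }q\ne\tfrac12,\qquad \mu=o\Big(\frac n{\log^{3/4}p}\Big)\ \text{ when }q=\tfrac12.$$
*When one exists, it can be chosen to run in polynomial time.*

Section 2 constructs the interval. Section 3 shows how small entries of the signal can compensate for a change in $\sigma^2$. Section 4 hides their positions and completes the proof of Theorem 1. Section 5 proves Theorem 2, and the Appendix contains one postponed lemma.

We write $\lesssim$ and $\asymp$ for comparisons up to constants that depend only on $q,\varepsilon,\alpha$ and other parameters declared fixed. The constants $c,C$ may change between lines, and $n$ is always large. The Hellinger distance between laws with densities $f,g$ is $H=\|\sqrt f-\sqrt g\|_2$. It dominates total variation, and $H^2$ is subadditive over products.

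## 2 Uncertainty Quantification for the Noise Level

We remove the large entries of $x^*$ with a thresholded debiased estimator, using sample splitting as in Javanmard and Montanari (2018) and Abdalla and Kur (2024). We then apply (3) to what remains. The remainder is non-negative, so the coefficient of order one gives an observable bound on the bias of all the others. Carpentier et al. (2019) use positivity for a related purpose in quantum tomography.

Split the Bernoulli rows into three batches of size $2n_1$, where $n_1=\lfloor n/6\rfloor$. In the first two batches, subtract rows in pairs and divide by $\sqrt{2\kappa_2}$, doing the same to the responses. Call the results $(D,w)$ and $(D',w')$.

---

**Algorithm 1** Confidence interval for $\sigma^2$

**Require:** the data, $\mu$, $\tau$, a scale $V\ge\mu$ and an integer $M\ge2$. Put $t=C_2\sqrt{V\log p/n}$.

1. Let $\bar x$ minimize $\|x\|_1$ subject to $\|w-Dx\|_2^2\le C_1n\mu$, with $\bar x=0$ if this is infeasible.
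2. Set $\widehat x=\big(\bar x+n_1^{-1}D'^T(w'-D'\bar x)-t\mathbf 1\big)_+$.
3. From the third batch, compute $\widehat f_1,\dots,\widehat f_M$ in the power series
$$\log\Big(\frac1{2n_1}\sum_i(1+z)^{y_i}e^{-z\langle a_i,\widehat x\rangle}\Big)=\sum_{m\ge1}\widehat f_mz^m.$$
4. For $2\le m\le M$, set
$$I_m=\widehat f_m/\ell_m\pm C_3\big(V^{m/2}/\sqrt n+|\kappa_m|t^{m-1}|\widehat f_1|\big).$$
5. Set $I_{\rm lat}=\{v\in[0,\tau^2]:|e^{-2\pi^2v}-n^{-1}\sum_{i\le n}\cos(2\pi y_i)|\le C_3/\sqrt n\}$.
6. If $N\ge1$, let $I_{\rm cal}$ have radius $C_3\mu/\sqrt N$ and be centered at the empirical variance minus the empirical mean of the calibration responses. Otherwise let $I_{\rm cal}=\mathbb R$.

**Return** $\widehat I=I_{\rm lat}\cap I_{\rm cal}\cap I_2\cap\dots\cap I_M$.

---

**Proposition 3.** *Fix $M$ and let $n\le p\le e^n$. Suppose that $V=\mu+\mu^2\log p/n$, or that $V=\mu$ and (5) holds. For suitable constants and every parameter in $\Theta(s,\mu,\tau)$, with probability at least $1-\alpha$ all the intervals above contain $\sigma^2$ and*
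$$|I_{\rm lat}|\lesssim r_{\rm lat},\qquad |I_{\rm cal}|\lesssim\frac\mu{\sqrt N},\qquad |I_m|\lesssim\frac{V^{m/2}}{\sqrt n}+|\kappa_m|t^{m-1}\min\{\mu,st\}.$$

**Proof.** We use boundedly many events, and choose the constants so that their total failure probability is at most $\alpha$.

*The preliminary estimator.* The entries of $D$ are independent, bounded and centered, with variance one. Also $w=Dx^*+\xi$, where $\mathbb E[\xi_i\mid A]=0$ and $\xi_i$ has sub-exponential norm $O(\sqrt\mu)$. By Markov's inequality, $x^*$ is feasible in Step 1 with the required probability. Then $h=\bar x-x^*$ satisfies
$$\|Dh\|_2\lesssim\sqrt{n\mu},\qquad \|h\|_1\le2\min\{\mu,\sqrt s\|h\|_2\}.$$
The matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1), applied to the unit $\ell_1$ ball, states that
$$\mathbb E\sup_{\|u\|_1\le1}\big|\|Du\|_2-\sqrt{n_1}\|u\|_2\big|\lesssim\sqrt{\log p}.$$
A second use of Markov's inequality gives
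$$\|h\|_2\lesssim\sqrt\mu+\sqrt{\log p/n}\,\min\{\mu,\sqrt s\|h\|_2\}.$$
Hence $\|h\|_2^2\lesssim V$ in each case, provided $c_0$ is small.

*Thresholding.* Condition on the first batch. Each coordinate of $\bar x+n_1^{-1}D'^T(w'-D'\bar x)-x^*$ is an average of independent centered variables with sub-exponential norm $O(\sqrt V)$. Bernstein's inequality and a union bound show that all coordinates are at most $t$ in absolute value. Thus $u=x^*-\widehat x$ satisfies
$$0\le u_j\le\min\{x_j^*,2t\},\qquad \|u\|_1\le\min\{\mu,2st\},\qquad\|u\|_2^2\le2t\|u\|_1\lesssim V. \tag{6}$$

*The coefficients.* Condition on the first two batches. As in (3), the logarithm of the expectation of a summand in Step 3 has coefficients
$$f_m=\kappa_m\|u\|_m^m/m!+\ell_m\sigma^2.$$
In particular, $f_1=q\|u\|_1$.

Multiply each summand by $e^{-zq\|u\|_1}$, which leaves all differences $\widehat f_m-f_m$ unchanged, and put $z=\zeta/\sqrt V$. The summand becomes
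$$\exp\Big(\zeta Z_i+\sum_{j\ge2}\frac{(-1)^{j-1}y_i}{jV^{j/2}}\zeta^j\Big),\qquad Z_i=\frac{y_i-\langle a_i,x^*\rangle+\langle a_i-q\mathbf 1,u\rangle}{\sqrt V}.$$
By (6), $Z_i$ and $y_i/V$ have bounded moments of every fixed order. So the first $M$ coefficients in $\zeta$ have bounded second moments, and Chebyshev's inequality puts their averages within $O(n^{-1/2})$ of their means. The coefficients of the logarithm are fixed polynomials in these averages. Therefore
$$|\widehat f_m-f_m|\lesssim V^{m/2}/\sqrt n,\qquad1\le m\le M.$$
The claims for $I_m$ follow from (6), because $\|u\|_m^m\le(2t)^{m-1}f_1/q$ and $t\lesssim\sqrt V$.

*The other intervals.* Coverage of $I_{\rm lat}$ follows from (2) and Chebyshev's inequality. Any two points $v<v'$ in it satisfy
$$e^{2\pi^2(v'-v)}\le1+2C_3e^{2\pi^2\tau^2}/\sqrt n,$$
which bounds its length. A calibration response has variance minus mean equal to $\sigma^2$, and fourth central moment $O(\mu^2)$. Chebyshev's inequality gives coverage of $I_{\rm cal}$. ∎

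Under the assumptions of Theorem 1, we have $k\lesssim n/\log p$. Hence $M=\lceil2+1/\varepsilon\rceil$ satisfies
$$k(b^2/\mu)^{M/2}\lesssim(\log p/n)^{M/2-1}\le n^{-1/2},\qquad r_M\lesssim\mu^{M/2}/\sqrt n. \tag{7}$$
In particular, $r_M\lesssim r_m$ uniformly over $m>M$. Proposition 3 with $V=\mu$ proves the first part of Theorem 1.

## 3 Moment Matching in the Poisson-Gauss Model

We now vary $\sigma^2$ and adjust a list of small entries so that selected coefficients of (3) stay fixed. This is a form of moment matching (Lepski et al., 1999). To avoid logarithmic losses, we bound the Fisher information along the whole path. The calculus below is familiar from Poisson approximation; see Zacharovas and Hwang (2010).

Products of measures on $\mathbb R$ denote convolutions. Let $\Delta$ be the unit mass at one minus the unit mass at zero, and write
$$\Pi_\lambda=e^{\lambda\Delta},\qquad B_x=1-q+qe^{x\Delta},\qquad G_v=N(0,v).$$
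Thus $\Pi_\lambda$ is the Poisson law, and $B_x$ is the law of the count contributed by an entry of size $x$.

For a signed measure $\rho$ and a law $P$, put $\|\rho\|_P=\|d\rho/dP\|_{L^2(P)}$. By Jensen's inequality, applying the same Markov kernel to $\rho$ and $P$ cannot increase this norm. In particular,
$$\|\rho\rho'\|_{PP'}\le\|\rho\|_P\|\rho'\|_{P'},\qquad\|\rho Q\|_{PQ}\le\|\rho\|_P \tag{8}$$
for every law $Q$. Also, $P\ge cP'$ implies $\|\rho\|_P\le c^{-1/2}\|\rho\|_{P'}$. For a smooth family of positive densities, differentiating their square roots gives
$$H(P_0,P_1)\le\frac12\int_0^1\|\partial_\theta P_\theta\|_{P_\theta}\,d\theta. \tag{9}$$

The inner product of $\Pi_{\lambda+t}$ and $\Pi_{\lambda+t'}$ relative to $\Pi_\lambda$ is $e^{tt'/\lambda}$. Comparing coefficients of $(tt')^m$ yields the Charlier identity
$$\|\Delta^m\Pi_\lambda\|_{\Pi_\lambda}=\sqrt{m!}\,\lambda^{-m/2}. \tag{10}$$
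Let $E(w)$ be a fixed polynomial in $w$ and $e^w$ that vanishes to order $J$ at zero. Its Taylor coefficients are $O(C^m/m!)$. Summing (10) gives
$$\|\Delta^jE(x\Delta)\Pi_\lambda\|_{\Pi_\lambda}\lesssim x^J\lambda^{-(J+j)/2},\qquad j\in\{0,1\},\quad0\le x\lesssim\sqrt\lambda. \tag{11}$$

The next lemma expresses a change in the Gaussian variance through differences of counts, with an error of the size predicted by (2). It is proved in the Appendix.

**Lemma 1.** *Fix $M\ge2$. If $\lambda\ge q/4$, $v\ge1/2$ and $P=\Pi_\lambda G_v$, then*
$$\Big\|\partial_vP-\sum_{m=2}^M\ell_m\Delta^mP\Big\|_P\lesssim e^{-2\pi^2v}+\lambda^{-M/2}.$$

A change in one entry of the signal has a similar expansion.

**Lemma 2.** *Fix $M\ge2$. If $0\le x\lesssim\sqrt\lambda$ and $P=\Pi_\lambda B_x$, then*
$$\Big\|\partial_xP-\sum_{m=1}^M\frac{\kappa_mx^{m-1}}{(m-1)!}\Delta^mP\Big\|_P\lesssim x^M\lambda^{-(M+1)/2}.$$

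**Proof.** The measure inside the norm is $\Delta E(x\Delta)\Pi_\lambda$, where
$$E(w)=qe^w-(1-q+qe^w)\sum_{m=1}^M\frac{\kappa_mw^{m-1}}{(m-1)!}.$$
By the definition of the cumulants, $E$ vanishes to order $M$. Apply (11) and $P\ge(1-q)\Pi_\lambda$. ∎

**Proposition 4.** *Fix $M\ge2$ and $\eta\in(0,1]$, and let $\gamma>0$ be sufficiently small. Suppose that $\mu,\tau\ge1$, $0<b\le\sqrt\mu$, $k\ge4M$ and $0<\delta\le\tau^2/2$. Let $\mathcal M\subset\{2,\dots,M\}$ satisfy*
$$\delta\le\gamma|\kappa_m|kb^m\qquad\text{for all }m\in\mathcal M.$$
*Then there are an integer $K\le k/4$ and vectors $x(0),x(1)\in[0,\eta b]^K$ of equal flux with the following property. For every $\lambda\ge q\mu/4$ and every law $Q$, the laws*
$$P_\theta=\Pi_\lambda Q\,G_{\tau^2-\theta\delta}\prod_{j\le K}B_{x_j(\theta)}$$
*satisfy*
$$\begin{aligned}H(P_0,P_1)\lesssim{}&\delta\sum_{\substack{2\le m\le M\\m\notin\mathcal M}}\|\Delta^m\Pi_\lambda Q\|_{\Pi_\lambda Q}+\delta\mu^{-M/2}\\&+\gamma k(b^2/\mu)^{(M+1)/2}+e^{-2\pi^2\tau^2}(e^{2\pi^2\delta}-1).\end{aligned} \tag{12}$$
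*The implied constant does not depend on $\gamma$.*

**Proof.** Put $L=\lfloor k/(4M)\rfloor$ and $K=ML$. Define $d\in\mathbb R^M$ by
$$d_m=\frac{m!\,\ell_m\delta}{\kappa_mL(\eta b)^m}\quad(m\in\mathcal M),\qquad d_m=0\quad\text{otherwise}.$$
Then $\|d\|_\infty\lesssim\gamma$.

The Jacobian of $\Phi(t)=(\sum_{l\le M}t_l^m)_{m\le M}$ at $t(0)=(l/(M+1))_{l\le M}$ is a rescaled Vandermonde matrix, hence invertible. For small $\gamma$, the inverse function theorem gives a smooth path $t(\theta)\in(0,1)^M$, $0\le\theta\le1$, with
$$\Phi(t(\theta))=\Phi(t(0))+\theta d,\qquad\|t'(\theta)\|_\infty\lesssim\gamma.$$
Let $x(\theta)$ contain $L$ copies of each number $\eta b\,t_l(\theta)$. Its flux is constant because $d_1=0$.

Differentiate $P_\theta$ one factor at a time. Lemmas 1 and 2, together with (8), give
$$\partial_\theta P_\theta=\sum_{m=1}^M\Big(\frac{\kappa_mL(\eta b)^md_m}{m!}-\delta\ell_m\Big)\Delta^mP_\theta+\rho_\theta,$$
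where
$$\|\rho_\theta\|_{P_\theta}\lesssim\delta e^{-2\pi^2(\tau^2-\theta\delta)}+\delta\mu^{-M/2}+\gamma k(b^2/\mu)^{(M+1)/2}.$$
The terms with $m=1$ or $m\in\mathcal M$ vanish. Bound the others by (8), and integrate using (9). ∎

## 4 The Lower Bound under Poisson-Gauss Noise

Proposition 4 averages over the design entries that multiply $x(\theta)$. Since $A$ is observed, we must show that the relevant columns cannot be found.

Divide the coordinates into disjoint blocks of size $p_0=\lfloor p/n^{1+\varepsilon/4}\rfloor$. There are at least $n^{1+\varepsilon/4}$ blocks, which is more than we will use. Since $p\ge n^{2+\varepsilon}$,
$$p_0\ge\sqrt p,\qquad n/p_0\le2p^{-\varepsilon/4}. \tag{13}$$
A *group* is a list of signal entries, each placed independently and uniformly in its own block. To *decouple* a group means to generate the responses using fresh Bernoulli variables in place of the entries of $A$ at its positions. The statistician still receives $A$.

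The following lemma uses the second moment method for sparse detection; see Ingster et al. (2010).

**Lemma 3.** *For each fixed $C_*$ there is $\eta\in(0,1]$ with the following property. Consider a group of $K\le C_*n/\log p$ entries, each at most $\eta b$. Suppose the rest of the model contributes intensities $\lambda_i\ge q\mu/4$ that are independent of the group's positions and of the columns in its blocks. Suppose also that every total intensity is at most $\mu$. Then decoupling the group changes the law of the data by $O(p^{-c})$ in total variation.*

**Proof.** Condition on the rest of the model. For a placement $\omega$, let $\mathcal L_\omega$ be the likelihood ratio with respect to the decoupled law, and let $\mathbb E_0$ denote expectation under that law. Suppose two placements $\omega,\omega'$ agree exactly on the set $S$ of entries.

For one row, write $X=\sum_{j\in S}\beta_jx_j$ with independent Bernoulli variables $\beta_j$. Put $\Lambda=\lambda_i+X$ and $\bar P=\mathbb E\Pi_\Lambda$. Average over the columns that are not shared and apply (8). This shows that the row contributes a factor of at most $\mathbb E\|\Pi_\Lambda\|_{\bar P}^2$ to $\mathbb E_0\mathcal L_\omega\mathcal L_{\omega'}$.

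Let $\bar\Lambda=\mathbb E\Lambda$ and $g=\exp(\mathbb E\log\Lambda)\in[\lambda_i,\bar\Lambda]$. Jensen's inequality gives $\bar P(\{j\})\ge e^{-\bar\Lambda}g^j/j!$. Summing over $j$,
$$\|\Pi_\Lambda\|_{\bar P}^2\le\exp\big(\bar\Lambda-g+(\Lambda-g)^2/g\big).$$
A second-order expansion of the logarithm gives
$$\bar\Lambda-g\le\frac{\bar\Lambda\operatorname{Var}X}{2\lambda_i^2}\lesssim\frac{\operatorname{Var}X}{\mu}.$$
The variable $X-\mathbb EX$ is sub-Gaussian with variance proxy at most $|S|\eta^2b^2\le C_*\eta^2\mu$. For small $\eta$, it follows that
$$\mathbb E\|\Pi_\Lambda\|_{\bar P}^2\le\mathbb E\exp\Big(C\frac{(X-\mathbb EX)^2+\operatorname{Var}X}{\mu}\Big)\le\exp\Big(\frac{C\eta^2|S|b^2}{\mu}\Big).$$

Multiplying over rows gives $\mathbb E_0\mathcal L_\omega\mathcal L_{\omega'}\le p^{C\eta^2|S|}$. For two independent placements, each entry belongs to $S$ independently with probability $1/p_0$. By (13), the $\chi^2$ divergence of the mixture from the decoupled law satisfies
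$$1+\chi^2\le(1+p^{C\eta^2}/p_0)^K\le\exp(2p^{C\eta^2-\varepsilon/4}).$$
It suffices to take $C\eta^2\le\varepsilon/8$. ∎

**Proof of the second part of Theorem 1.** We have $\min\{C_0\log n,n^{\varepsilon/2}\}\le k\lesssim n/\log p$. Take $M$ as in (7) and $\eta$ from Lemma 3. For a small constant $\gamma$, set
$$\delta=\gamma r/2,\qquad\mathcal M=\{2\le m\le M:r>2\mu^{m/2}/\sqrt n\}.$$
Since $r\le r_{\rm lat}\le21\tau^2$, we have $\delta\le\tau^2/2$. For $m\in\mathcal M$, the inequality $r\le r_m$ implies $r\le2|\kappa_m|kb^m$. So Proposition 4 applies and supplies $x(0)$ and $x(1)$.

*The two priors.* Under prior $\theta\in\{0,1\}$, let $\sigma^2=\tau^2-\theta\delta$ and place $x(\theta)$ as a group. This uses at most $s/4$ coordinates and flux at most $kb/4\le\mu/4$. Spread the remaining flux equally over $s_0=\lceil16q^{-1}\log n\rceil$ fixed coordinates outside the group's blocks, and call this the *background*. For large $C_0$, the signal is $s$-sparse with flux exactly $\mu$. The background is the same under both priors.

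By Chernoff's inequality, with probability at least $1-ne^{-qs_0/8}\ge1-1/n$, every row receives background intensity $\lambda_i\ge q\mu/4$. Condition on background columns with this property. By Lemma 3, we may decouple the group under each prior at a total variation cost of $o(1)$. Given $A$, the responses are then independent and have the laws in Proposition 4, with $\lambda=\lambda_i$ and $Q$ the unit mass at zero.

*The Bernoulli rows.* Each term in (12) is $O(\gamma/\sqrt n)$. For the first, use (10) and the definition of $\mathcal M$. For the second and third, use $r\le r_M$ and (7). For the last, use $r\le r_{\rm lat}$ and $\pi^2\gamma\le1$:
$$e^{2\pi^2\delta}-1\le\Big(1+\frac{e^{2\pi^2\tau^2}}{\sqrt n}\Big)^{\pi^2\gamma}-1\le\frac{\pi^2\gamma e^{2\pi^2\tau^2}}{\sqrt n}. \tag{14}$$

*The calibration rows.* Their responses are independent of everything else and have law $\Pi_\mu G_{\tau^2-\theta\delta}$. Apply Lemma 1 with $M=2$, together with (9), (10) and (14). The Hellinger distance for each such row is at most
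$$C(\delta/\mu+\gamma/\sqrt n)\lesssim\gamma/\sqrt N.$$

Summing squared Hellinger distances, the two mixtures are within $C\gamma+o(1)\le1/3$ in total variation for small $\gamma$. The two error probabilities of any test between them sum to at least $2/3$. Hence every estimator errs by at least $\delta/2$, with probability at least $1/3$, at some parameter in the support of one prior. ∎

## 5 The Flux Threshold for Consistency

For $q=1/2$, the third coefficient of (3) cannot be compensated. We instead make it hard to estimate, by hiding entries whose combined variance is much larger than $\mu$. We use layers of geometrically increasing size, each concealed by the one below it. This arrangement recalls the power allocation in sparse superposition codes (Joseph and Barron, 2014).

**Lemma 4.** *Let $K=\lceil C_4n/\log p\rceil$, where $C_4$ is a sufficiently large constant. Suppose one group has $K$ entries equal to $2h$, and another has $K$ entries equal to $h$ and is already decoupled. Then decoupling the first changes the law of the data by $O(p^{-c})$ in total variation.*

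**Proof.** The groups contribute intensity $hY_i$ to row $i$, where $Y_i=2X_i+X_i'$ and $X_i,X_i'$ are independent Binomial$(K,q)$ variables. By data processing, it suffices to treat the experiment in which $Y$ and the columns in the first group's blocks are observed. Its likelihood ratio for placement $\omega$ is
$$\mathcal L_\omega=\prod_i\frac{f(Y_i\mid X_i)}{f(Y_i)},$$
where $f$ denotes the conditional and marginal mass functions.

*Truncation.* We have $f(y\mid x)\lesssim K^{-1/2}$. Cauchy-Schwarz with the weights $1+(y-\mathbb EY_i)^2/K$ gives $\sum_y\sqrt{f(y)}\lesssim K^{1/4}$. Thus $\mathbb E_\omega\mathcal L_\omega^{1/2}\le C^n$, and
$$\mathbb P_\omega(\mathcal L_\omega>e^{C_5n})\le e^{-n}$$
for a constant $C_5$ depending only on $q$. Let $\widetilde{\mathcal L}$ be the average over $\omega$ of $\mathcal L_\omega\mathbf 1\{\mathcal L_\omega\le e^{C_5n}\}$. It is within $e^{-n}$ of the full mixture likelihood ratio in $L^1$.

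*Large overlaps.* Two independent placements share more than $K/2$ positions with probability at most $2^Kp_0^{-K/2}$. By (13), these pairs contribute at most $2^Kp^{-K/4}e^{C_5n}\le e^{-n}$ to $\mathbb E_0\widetilde{\mathcal L}^2$, if $C_4$ is large.

*Small overlaps.* Suppose the shared set $S$ has size $j\le K/2$, and drop the truncation. Write $X_i=\beta_1+\dots+\beta_K$. The factor contributed by one row is one plus the $\chi^2$ divergence of the law of $(\beta_S,Y_i)$ from the product of its marginals. Replacing $Y_i$ by $X_i$ can only increase it. After this replacement, it equals the squared Hilbert-Schmidt norm of $\phi(X_i)\mapsto\mathbb E[\phi(X_i)\mid\beta_S]$.

The Krawtchouk polynomials
$$\binom Kd^{-1/2}\sum_{|T|=d}\prod_{l\in T}\frac{\beta_l-q}{\sqrt{\kappa_2}},\qquad0\le d\le K,$$
form an orthonormal basis for functions of $X_i$. Conditioning on $\beta_S$ retains exactly the terms with $T\subset S$. The squared norm is therefore
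$$\sum_{d\le j}\binom jd\Big/\binom Kd\le\sum_{d\ge0}(j/K)^d\le e^{2j/K}.$$
These pairs contribute at most $(1+e^{2n/K}/p_0)^K\le\exp(2p^{2/C_4-\varepsilon/4})$.

For large $C_4$, we conclude that $\mathbb E_0(\widetilde{\mathcal L}-1)^2=O(p^{-c})$, which proves the claim. ∎

**Lemma 5.** *Let $q=1/2$, $K\ge3$, $0<h\lesssim\sqrt\lambda$ and $P=\Pi_\lambda B_h^K$. Then*
$$\|\Delta^3P\|_P\lesssim(Kh^2)^{-3/2}+h^2\lambda^{-5/2}.$$

**Proof.** Generate $B_h^K$ from Bernoulli variables $\beta_1,\dots,\beta_K$. Weighting their law by $\kappa_2^{-3}\prod_{j\le3}(\beta_j-q)$ produces the signed measure $(e^{h\Delta}-1)^3B_h^{K-3}$. By symmetry, the average of this weight over all triples produces the same measure. That average has $L^2$ norm $\kappa_2^{-3/2}\binom K3^{-1/2}$, so
$$\|(e^{h\Delta}-1)^3B_h^{K-3}\Pi_\lambda\|_P\lesssim K^{-3/2}.$$
Moreover, $h^3\Delta^3B_h^3-(e^{h\Delta}-1)^3=E(h\Delta)$, where
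$$E(w)=e^{3w/2}\big[(w\cosh(w/2))^3-(2\sinh(w/2))^3\big]=O(w^5).$$
By (8), (11) and $P\ge\frac18\Pi_\lambda B_h^{K-3}$, this remainder contributes $O(h^5\lambda^{-5/2})$. Divide by $h^3$. ∎

**Proof of Theorem 2.** We may assume $\varepsilon\le1/2$. Take $\tau^2=\mu$.

*Sufficiency.* Apply Proposition 3 with $V=\mu+\mu^2\log p/n$ and $M=3$. If $\mu=o(n/\log p)$, then $|I_2|/\mu\lesssim n^{-1/2}+b\to0$. If $q=1/2$, then $\kappa_3=0$ and
$$\frac{|I_3|}{\mu}\lesssim\frac{V^{3/2}}{\mu\sqrt n}\lesssim\sqrt{\frac\mu n}+\frac{\mu^2\log^{3/2}p}{n^2},$$
which tends to zero when $\mu=o(n/\log^{3/4}p)$. In each case, use the center of the interval divided by $\mu$, and let $\alpha\to0$ sufficiently slowly.

*Necessity when $q\ne1/2$ or $\mu\ge n$.* Pass to a subsequence on which $\mu\gtrsim n/\log p$. Then $b\gtrsim1$ and $\mu\gtrsim\sqrt n$. Apply Theorem 1 with $s=\lfloor c_0n/\log p\rfloor$, for which $kb^2\asymp\mu$. We obtain
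$$r_{\rm lat}\gtrsim\mu,\qquad r_2\gtrsim\mu,\qquad r_m\ge\mu^2/\sqrt n\gtrsim\mu\quad(m\ge4).$$
Also $r_3\gtrsim\mu$ if $\kappa_3\ne0$ or $\mu\ge n$. Thus $r\gtrsim\mu$, which excludes consistency.

*The remaining case.* Let $q=1/2$, and pass to a subsequence with $n/\log^{3/4}p\lesssim\mu\le n$. Take $K$ from Lemma 4 and put $h=\mu/(8K)$. Choose $\eta$ in Lemma 3 for groups of size at most $K$. Form groups of $K$ equal entries at the heights
$$h,\ h/2,\ \dots,\ h/2^J,$$
where $J\ge0$ is the first index with $h/2^J\le\eta b$. Their total flux is at most $\mu/4$. Since $h\lesssim\log p$ and $b\gtrsim1$, we have $J=O(\log\log p)$.

Next apply Proposition 4 with
$$M=4,\qquad\mathcal M=\{2\},\qquad k=\min\{n/\log p,\mu/b\},\qquad\delta=\gamma\kappa_2kb^2\asymp\gamma\mu.$$
Construct the priors of Section 4 with these layers added to both. The background retains flux at least $\mu/2$, so again $\lambda_i\ge q\mu/4$ in every row with probability at least $1-1/n$.

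Decouple $x(\theta)$ and the lowest layer by Lemma 3. Then decouple the other layers in increasing order by Lemma 4. The total cost is $O((J+2)p^{-c})=o(1)$. The resulting responses have the laws in Proposition 4 with $Q=\prod_{j=0}^JB_{h/2^j}^K$.

Since $K\gtrsim\sqrt n$ and $\mu\le n$, we have $h\lesssim\sqrt\mu$. By (8) and Lemma 5, the term $m=3$ in (12) is at most
$$C\gamma\mu\big((Kh^2)^{-3/2}+h^2\mu^{-5/2}\big)\lesssim\gamma\Big(\frac{n^{3/2}}{\mu^2\log^{3/2}p}+\frac{\sqrt\mu}{K^2}\Big)\lesssim\frac\gamma{\sqrt n}.$$
The other terms sum to at most
$$C\big(\gamma/\mu+\gamma(\log p/n)^{3/2}+e^{-\pi^2\mu}\big)=o(n^{-1/2}).$$
For small $\gamma$, the two mixtures are therefore within $1/3$ in total variation. Their values of $\nu$ differ by $\delta/\mu\asymp\gamma$, so consistency is impossible. ∎

## Appendix

**Proof of Lemma 1.** We may assume $v\le v_*:=1+\sqrt\lambda$. Indeed, for $v>v_*$ the measure to be bounded is its value at $v_*$ convolved with $G_{v-v_*}$. That case then follows from (8) and $e^{-2\pi^2v_*}\lesssim\lambda^{-M/2}$. In particular, we now have $v\lesssim\sqrt\lambda$.

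*Expansion on a coset.* Let $\varphi_v$ be the density of $G_v$. For $u\in[0,1)$ and $\zeta=\log(1+z)$, Poisson summation gives
$$F_u(z):=\sum_{t\in u+\mathbb Z}\varphi_v(t)(1+z)^t=e^{v\zeta^2/2}(1+e_u),$$
where
$$e_u=2\sum_{l\ge1}e^{-2\pi^2l^2v}\cos\big(2\pi l(u-v\zeta)\big).$$
On the complex disk $|z|\le1/(20v)$, we have $|v\zeta|\le1/10$. Hence $|e_u|\le1/2$ and $|\partial_ve_u|\lesssim e^{-2\pi^2v}$ there. Write $\partial_vF_u/F_u=\sum_{m\ge0}\ell_m(u)z^m$. This function equals $\zeta^2/2+O(e^{-2\pi^2v})$ on the disk, so Cauchy's estimates give
$$|\ell_m(u)-\ell_m|\le C(20v)^me^{-2\pi^2v}. \tag{15}$$
Extend $\ell_m(\cdot)$ to a function of period one. Multiplication by it commutes with $\Delta$, which acts on densities by $\Delta f(t)=f(t-1)-f(t)$.

*The remainder.* Put $J=2M$ and
$$\rho(t)=\partial_v\varphi_v(t)-\sum_{m<J}\ell_m(t)\Delta^m\varphi_v(t).$$
On each coset of $\mathbb Z$, the generating function of $\rho$ is $O(z^J)$. Thus $\rho$ sums to zero against every polynomial of degree less than $J$ on that coset. The coefficients $\ell_m(t)$, $m<J$, are bounded by (15), and $\varphi_v(t-j)\le e^{|jt|/v}\varphi_v(t)$. Consequently
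$$|\rho(t)|\lesssim e^{C|t|/\sqrt v}\varphi_v(t).$$

Summing $J$ times shows that $\rho=\Delta^JR$, where
$$R(t)=\sum_{j\ge1}\binom{j-1}{J-1}\rho(t+j)=-\sum_{j\le0}\binom{j-1}{J-1}\rho(t+j).$$
The two expressions agree because the binomial coefficient is a polynomial in $j$ of degree $J-1$. Use the first for $t\ge0$ and the second for $t<0$. In both cases $\varphi_v(t+j)\le\varphi_v(t)e^{-j^2/(2v)}$, so
$$|R(t)|\lesssim e^{C|t|/\sqrt v}\varphi_v(t)\sum_{j\in\mathbb Z}(1+|j|)^{J-1}e^{C|j|/\sqrt v-j^2/(2v)}\lesssim v^{J/2}e^{C|t|/\sqrt v}\varphi_v(t).$$
It follows that $\|R\|_{G_v}\lesssim v^{J/2}$.

*Conclusion.* We have obtained
$$\partial_v\varphi_v-\sum_{m\le M}\ell_m\Delta^m\varphi_v=\sum_{M<m<J}\ell_m\Delta^m\varphi_v+\sum_{m<J}\Delta^m\big[(\ell_m(\cdot)-\ell_m)\varphi_v\big]+\Delta^JR.$$
Convolve with $\Pi_\lambda$, move the powers of $\Delta$ onto $\Pi_\lambda$, and apply (8) and (10). The first sum has norm $O(\lambda^{-M/2})$. By (15), the second has norm at most
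$$Ce^{-2\pi^2v}\sum_{m<J}(v/\sqrt\lambda)^m\lesssim e^{-2\pi^2v}.$$
The last term has norm at most $C(v/\lambda)^{J/2}\lesssim\lambda^{-M/2}$. ∎
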